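# Selecting the Best Equilibrium of a Stochastic Nash Game without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the price of stability (PoS) of a stochastic Nash game requires minimizing a convex expected cost over the solutions of a stochastic variational inequality (VI). For monotone games with $N$ players, Jalilzadeh, Yousefian and Ebrahimi showed that $\mathcal O(N^4\epsilon^{-4})$ block samples bring the suboptimality and the dual gap below $\epsilon$. We remove the monotonicity assumption. We require only that one optimal equilibrium satisfy the Minty inequality, as it does in every pseudomonotone game. With $\mathcal O((N+\ln\epsilon^{-1})\epsilon^{-4})$ block samples, our method attains suboptimality $\epsilon^2$ and infeasibility $\epsilon$. Its infeasibility metric controls the dual gap for monotone maps and the primal gap for Lipschitz maps. A matching lower bound shows that this complexity is optimal, including the additive term $N+\ln\epsilon^{-1}$. Finally, for weakly sharp pseudomonotone games we estimate the PoS from $K$ samples with error $\tilde{\mathcal O}(\sqrt{N/K})$.

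## 1 Introduction

This paper asks how much structure a stochastic game needs before its best equilibrium can be approximated from noisy gradients. There are $N$ players. Player $i$ picks $x^{(i)}\in X_i\subseteq\mathbb R^{n_i}$ and pays $f_i(x)=\mathbb E[f_i(x,\xi)]$, which is convex and differentiable in $x^{(i)}$. Let $X=\prod_iX_i$, let $F(x,\xi)$ have blocks $\nabla_{x^{(i)}}f_i(x,\xi)$, and let $F(x)=\mathbb E[F(x,\xi)]$. The Nash equilibria form the set
$$\mathrm{SOL}(X,F)=\{x\in X: F(x)^T(y-x)\ge0\text{ for all }y\in X\}.$$
For a convex system cost $f(x)=\mathbb E[f(x,\xi)]$, we study
$$f^*\triangleq\min\{f(x):x\in\mathrm{SOL}(X,F)\}.\tag{1}$$
The PoS is $f^*/f^*_{\rm opt}$, where $f^*_{\rm opt}=\min_Xf$.

The usual hypothesis for (1) is that $F$ is monotone. Even a change of units can destroy it.

**Example (rescaling one player).** On $[1,2]\times[0,1]$, let $f_1=-x_1x_2$ and $f_2=2x_1x_2$. This is a zero-sum game in which one cost has been doubled. Here $F(x)=(-x_2,2x_1)$ and $(F(x)-F(y))^T(x-y)=(x_1-y_1)(x_2-y_2)$, so $F$ is not monotone. The equilibria are the points $x^*=(a,0)$ with $a\in[1,2]$. Since $F(x)^T(x-x^*)=x_2(x_1+a)$, each satisfies the *Minty inequality*
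$$F(x)^T(x-x^*)\ge0\qquad\text{for all }x\in X.\tag{2}$$

For continuous $F$, (2) implies $x^*\in\mathrm{SOL}(X,F)$. The map is *pseudomonotone* if $F(y)^T(x-y)\ge0$ implies $F(x)^T(x-y)\ge0$. In that case every solution satisfies (2), and the solution set is convex [7].

**Existing literature.** Kaushik and Yousefian [2] obtained complexity $\mathcal O(\epsilon^{-4})$ for the deterministic version of (1). Jalilzadeh, Yousefian and Ebrahimi [1, Theorem 1] treated the stochastic version. After $K$ block iterations, their expected suboptimality and dual gap are $\mathcal O(NK^{-1/4})$. Khalafi and Boob [3] proved an $\mathcal O(\epsilon^{-4})$ bound for stochastic bilevel VIs. Faster rates are known for Lipschitz maps that are evaluated exactly [4] or are finite sums [5]. All of these works assume monotonicity.

Without an objective, stochastic pseudomonotone Lipschitz VIs are treated in [8, 9], and deterministic VIs under (2) in [6]. Asymptotic convergence for deterministic bilevel pseudomonotone VIs is studied in [10].

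**Gap in the literature.** We know of no complexity bound for the stochastic problem (1) without monotonicity. The analyses in [1–3] use monotonicity to pass from the iterates to their average, and they measure infeasibility by the dual gap. Under (2) alone, making the dual gap small can take exponentially many evaluations in the dimension [6, Proposition 1.15]. Both the method and the metric must therefore change.

**Main contributions.** Let $\Lambda=N+\lceil2\ln K\rceil$. Theorem 1 uses the same oracle as [1] and compares with it as follows.

| | [1, Theorem 1] | Theorem 1 below |
|---|---|---|
| Hypothesis on $F$ | monotone | (2) at one optimal solution |
| Suboptimality | $NK^{-1/4}$ | $(\Lambda/K)^{1/2}$ |
| Dual gap, if $F$ is monotone | $NK^{-1/4}$ | $(\Lambda/K)^{1/4}$ |
| Primal gap, if $F$ is Lipschitz | not treated | $(\Lambda/K)^{1/4}$ |
| Gain from unilateral deviations, if costs are Lipschitz | not treated | $(\Lambda/K)^{1/4}$ |

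Theorem 2 gives a matching lower bound for the primal gap, and Corollary 1 treats the PoS.

The comparison needs two qualifications. For monotone maps, retuning the parameters in [1, Proposition 1] already reduces $N^4$ to $N$, so our main point is the removal of monotonicity. Also, for fixed $N$ our infeasibility bound has an extra factor $(\ln K)^{1/4}$. Theorem 2 shows that this factor is unavoidable in our setting at our level of suboptimality.

**Outline of the paper.** Section 2 presents the method and Section 3 collects the tools. Section 4 proves the upper and lower bounds. Section 5 turns to the PoS.

**Notation.** Norms are Euclidean, $\mathcal P_X$ is the projection onto $X$, and $a_+=\max\{a,0\}$. The matrix $\mathbf U_i$ embeds block $i$ into the full space. We write $D_i=\operatorname{diam}X_i$ and $D=(\sum_iD_i^2)^{1/2}$, and assume $D>0$.

## 2 Algorithm Outline

The map $F$ need not come from a game.

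**Assumption 1 (Problem properties).** Each $X_i$ is nonempty, compact and convex. The map $F$ is continuous on $X$, and $f$ is convex on a neighborhood of $X$. Some optimal solution $x^*$ of (1) satisfies (2).

**Assumption 2 (Random samples).** The maps $F(x,\xi)$ and $\tilde\nabla f(x,\xi)$ are jointly measurable. For $x\in X$ their means are $F(x)$ and some $\tilde\nabla f(x)\in\partial f(x)$. There are constants $M_F,M_f>0$ with
$$\mathbb E\|F(x,\xi)\|^2\le M_F^2,\qquad\mathbb E\|\tilde\nabla f(x,\xi)\|^2\le M_f^2.$$
A *block sample* is one block of one of these vectors, evaluated with a fresh independent $\xi$.

**Remark 1.** The assumptions of [1, Theorem 1] imply ours, with $M_F^2=C_F^2+\nu_F^2$ and $M_f^2=C_f^2+\nu_f^2$ in the notation used there. Assumption 2 gives $\|F\|\le M_F$ and makes $f$ an $M_f$-Lipschitz function on $X$.

Fix a budget $K\ge2$, and put $\ell=\lceil2\ln K\rceil$ and $\Lambda=N+\ell$. Throughout, $K\ge36\Lambda$ and $m$ is an integer with $3\le m\le K/4$. Set
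$$p_i=\frac{1+\ell D_i^2/D^2}{\Lambda},\qquad\gamma=\frac D{\sqrt{\Lambda K}},\qquad r=8D\sqrt{\frac mK}.\tag{3}$$
The $p_i$ sum to one.

The method runs in cycles. A cycle starts with $m$ steps along $F$. If these stay within distance $r$ of the starting point and the samples are not unusually large, the whole ball is nearly feasible. The cycle then continues with steps along $\tilde\nabla f$. On leaving the ball, the method retreats halfway to the starting point. This retreat produces a negative term in the distance recursion for $x^*$, which limits the time spent on $F$.

Alternating between constraint steps and objective steps goes back to Polyak [11]; see [12] for a stochastic version. The retreat is Krasnosel'skii averaging, used as in the Lookahead method [13].

> **Algorithm 1 (Randomized block switching with midpoint restarts).**
> Choose $x_0\in X$ and set $t=0$, $B=\emptyset$. For $k=0,\dots,K-1$:
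>
> 1. Draw $\xi_k$, and independently draw $i_k$ with probabilities $(p_i)$.
> 2. If $k<t+m$, set $h_k=F_{i_k}(x_k,\xi_k)/M_F$. Otherwise set $h_k=\tilde\nabla_{i_k}f(x_k,\xi_k)/M_f$ and add $k$ to $B$.
> 3. Let $\hat g_k=\mathbf U_{i_k}h_k/p_{i_k}$ and $\hat q_k=\|h_k\|^2/p_{i_k}$. Set $(g_k,q_k)=(\hat g_k,\hat q_k)$ if $\hat q_k\le K/\ell$, and $(g_k,q_k)=(0,0)$ otherwise.
> 4. Set $z_{k+1}=\mathcal P_X(x_k-\gamma g_k)$.
> 5. Declare an *exit* if $\|z_{k+1}-x_t\|>r$. Otherwise, declare a *rejection* if $k=t+m-1$ and $\sum_{j=t}^kq_j>12m$.
> 6. After an exit or a rejection, set $x_{k+1}=(x_t+z_{k+1})/2$ and start a new cycle with $t=k+1$. Otherwise set $x_{k+1}=z_{k+1}$.

Without monotonicity, an average of nearly feasible points need not be nearly feasible. We therefore select one of the points $x_k$, $k\in B$. This requires no function values. For $x\in X$, independently draw $\tau$ uniformly from $[0,1]$, a block $i$ with probability $D_i^2/D^2$, and $\xi$. Define
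$$Z(x)=\frac{D^2}{D_i^2}\,\tilde\nabla_if\big(x_0+\tau(x-x_0),\xi\big)^T(x-x_0)^{(i)}.$$
The next procedure combines median-of-means estimation [14] with a multiscale allocation of samples, in the spirit of Levin's work investment strategy (see [15]).

> **Algorithm 2 (Selection).**
> If $B=\emptyset$, return $\hat x=x_0$. Otherwise let $J\ge0$ be the largest integer with $16\ell\,4^J\le K$. For $j=0,\dots,J$:
>
> 1. Set $\sigma_j=2^{j+1-J}M_fD$. Draw $2^j$ candidates $x_k$, with $k$ independent and uniform on $B$.
> 2. For each candidate $x$, form $8\ell$ independent averages, each of $4^{J-j}$ independent copies of $Z(x)$. Its score is their median plus $\sigma_j$.
>
> Return a candidate $\hat x$ of least score.

Algorithm 2 uses $\sum_j8\ell\,2^j4^{J-j}\le K$ block samples, so the total is at most $2K$.

## 3 Preliminaries and Background

Our infeasibility metric applies the construction of Goldstein's subdifferential [16] to $F$.

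**Definition 1 (Gap functions).** For $x\in X$ and $\rho\ge0$, let
$$\mathrm{Gap}_\rho(x)=\inf\Big\{\max_{y\in X}v^T(x-y):\ v\in\operatorname{conv}\{F(z):z\in X,\ \|z-x\|\le\rho\}\Big\}.$$
The dual gap is $\mathrm{Gap}^*(x)=\sup_{y\in X}F(y)^T(x-y)$.

The function $\mathrm{Gap}_\rho$ takes values in $[0,M_FD]$ and is nonincreasing in $\rho$. The function $\mathrm{Gap}_0$ is the usual primal gap, which vanishes exactly on $\mathrm{SOL}(X,F)$.

**Lemma 1 (Comparison of metrics).** Let $x\in X$ and $\rho\ge0$.

(a) If $F$ is monotone, then $\mathrm{Gap}^*(x)\le\mathrm{Gap}_\rho(x)+2M_F\rho$.

(b) If $\omega$ is the modulus of continuity of $F$, then $\mathrm{Gap}_0(x)\le\mathrm{Gap}_\rho(x)+D\omega(\rho)$.

(c) In a game, let $\Psi(x,y)=\sum_i[f_i(x)-f_i(y^{(i)},x^{(-i)})]$ be the total gain from unilateral deviations to $y$. If $\Psi(\cdot,y)$ is $L_\Psi$-Lipschitz for every $y$, then $\max_{y\in X}\Psi(x,y)\le\mathrm{Gap}_\rho(x)+(L_\Psi+M_F)\rho$.

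*Proof.* Let $y,z\in X$ with $\|z-x\|\le\rho$. Monotonicity, continuity and convexity in each player's own strategy give, respectively,
$$\begin{aligned}
F(y)^T(x-y)&\le F(z)^T(z-y)+M_F\rho\le F(z)^T(x-y)+2M_F\rho,\\
F(x)^T(x-y)&\le F(z)^T(x-y)+D\omega(\rho),\\
\Psi(x,y)&\le F(z)^T(z-y)+L_\Psi\rho\le F(z)^T(x-y)+(L_\Psi+M_F)\rho.
\end{aligned}$$
Take convex combinations over $z$, maximize over $y$, and take the infimum over the combinations. ∎

**Definition 2 (History and errors).** Let $\mathcal F_k$ be generated by $(i_j,\xi_j)_{j<k}$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Put $G_k=\mathbb E_k\hat g_k$ and $e_k=G_k-g_k$.

Both $x_k$ and the event $\{k\in B\}$ are $\mathcal F_k$-measurable. Hence $G_k=\tilde\nabla f(x_k)/M_f$ for $k\in B$, and $G_k=F(x_k)/M_F$ otherwise. In particular $\|G_k\|\le1$. Since $p_i\ge1/\Lambda$ and $p_i\ge\ell D_i^2/(\Lambda D^2)$,
$$\mathbb E_k\hat q_k\le1,\qquad\|\hat g_k\|^2\le\Lambda\hat q_k,\qquad(\hat g_k^Td)^2\le\frac{D^2\Lambda}{\ell}\hat q_k\quad\text{for }d\in X-X.\tag{4}$$
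The same bounds hold for $(g_k,q_k)$. The factor $1/\ell$ in the last bound is what makes the logarithm enter our results additively.

Part (b) of the next lemma is a self-normalized martingale bound of the kind studied in [17].

**Lemma 2 (Concentration).**

(a) With probability at least $1-K^{-2}$, we have $\sum_{k<K}q_k\le3K$.

(b) Fix integers $t\ge0$ and $T\ge1$ with $t+T\le K$, and a constant $H>0$. Let $d_k$ be $\mathcal F_k$-measurable with $(\hat g_k^Td_k)^2\le H^2\hat q_k$. With probability at least $1-K^{-2}$,
$$\sum_{k=t}^{t+T-1}e_k^Td_k\le H\sqrt{\ell T}\Big(\frac52+\frac1{2T}\sum_{k=t}^{t+T-1}q_k\Big).\tag{5}$$
By (4), we may take $H=D\sqrt{\Lambda/\ell}$ if $d_k\in X-X$, and $H=\sqrt\Lambda$ if $\|d_k\|\le1$.

*Proof.* (a) We have $\ell q_k/K\in[0,1]$ and $e^z\le1+2z$ on $[0,1]$. Thus $\mathbb E_ke^{\ell q_k/K}\le e^{2\ell/K}$. Markov's inequality bounds the failure probability by $e^{2\ell-3\ell}\le K^{-2}$.

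(b) Every real $z$ satisfies $e^{z-z^2/2}\le1+z+z^2/2$. For $z\ge0$ this follows from $z-z^2/2\le\ln(1+z)$, and for $z\le0$ from $e^z\le1+z+z^2/2$.

Put $\zeta_k=-H^{-1}\sqrt{\ell/T}\,g_k^Td_k$, so that $\zeta_k^2\le\ell q_k/T$. Then
$$\mathbb E_ke^{\zeta_k-\zeta_k^2/2}\le\exp\big(\mathbb E_k\zeta_k+\ell/(2T)\big).$$
Iterating and applying Markov's inequality, we obtain, with probability at least $1-e^{-\ell}$,
$$\sum_k(\zeta_k-\mathbb E_k\zeta_k)\le\ell\Big(\frac32+\frac1{2T}\sum_kq_k\Big).$$
Equivalently, $\sum_k(\mathbb E_kg_k-g_k)^Td_k\le H\sqrt{\ell T}\,(\frac32+\frac1{2T}\sum_kq_k)$. The truncation bias satisfies
$$(G_k-\mathbb E_kg_k)^Td_k\le H\,\mathbb E_k\big[\sqrt{\hat q_k}\,\mathbf 1\{\hat q_k>K/\ell\}\big]\le H\sqrt{\ell/K}.$$
Over $T\le K$ steps it sums to at most $H\sqrt{\ell T}$. Adding the two bounds proves (5). ∎

## 4 Performance analysis

We use auxiliary sequences as in [18] and [1]. Let $\beta=D/(5\sqrt{\Lambda m})$. For each deterministic $t\in\{0,\dots,K-m\}$, define
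$$u^t_t=x_t,\qquad u^t_{k+1}=\mathcal P_X(u^t_k-\beta e_k)\quad(k\ge t).$$
Let $\mathcal E$ be the event that the following hold, with $H=D\sqrt{\Lambda/\ell}$:

- **(E1)** $\sum_{k<K}q_k\le3K$.
- **(E2)** Inequality (5) holds for $t=0$, $T=K$ and $d_k=x_k-x^*$.
- **(E3)** Inequality (5) holds for every $t\le K-m$, with $T=m$ and $d_k=x_k-u_k^t$.

These are $K-m+3\le K$ events, so Lemma 2 gives $\mathbb P(\mathcal E)\ge1-1/K$. Because (E3) covers all $t$, it applies to the random times at which cycles start.

We first show that objective steps occur and are good on average.

**Proposition 1 (Suboptimality).** On $\mathcal E$, the set $B$ is nonempty and
$$\bar f\triangleq\frac1{|B|}\sum_{k\in B}f(x_k)\le f^*+16M_fD\sqrt{\Lambda/K}.$$

*Proof.* Consider a cycle with steps $t,\dots,t'$, possibly the unfinished last one. Within it, $x_{k+1}=z_{k+1}$ for $k<t'$. Nonexpansiveness of the projection, (4) and $\gamma^2\Lambda=D^2/K$ give
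$$\|z_{t'+1}-x^*\|^2\le\|x_t-x^*\|^2-2\gamma\sum_{k=t}^{t'}g_k^T(x_k-x^*)+\frac{D^2}K\sum_{k=t}^{t'}q_k.$$
For the midpoint $a=(x_t+z_{t'+1})/2$, the parallelogram identity then yields
$$\|a-x^*\|^2\le\|x_t-x^*\|^2-\gamma\sum_{k=t}^{t'}g_k^T(x_k-x^*)+\frac{D^2}{2K}\sum_{k=t}^{t'}q_k-\frac14\|z_{t'+1}-x_t\|^2.$$
The next cycle, if there is one, starts at $a$. These inequalities therefore telescope. With $n_e$ the number of exits, (E1) gives
$$\frac{n_er^2}4+\gamma\sum_{k<K}g_k^T(x_k-x^*)\le\frac52D^2.$$

By (E1) and (E2), $\gamma\sum_{k<K}e_k^T(x_k-x^*)\le4D^2$. For $k\notin B$, (2) gives $G_k^T(x_k-x^*)\ge0$. For $k\in B$, convexity gives $G_k^T(x_k-x^*)\ge(f(x_k)-f^*)/M_f$. Hence
$$\frac{n_er^2}4+\frac\gamma{M_f}\sum_{k\in B}(f(x_k)-f^*)\le\frac{13}2D^2.\tag{6}$$

Let $n_r$ be the number of rejections. By (E1), $12mn_r\le3K$. Each cycle has at most $m$ steps outside $B$, and $m\le K/4$. Thus
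$$K-|B|\le m(n_e+n_r+1)\le mn_e+K/2.$$
It follows that $n_er^2/4=16D^2mn_e/K\ge8D^2-16D^2|B|/K$. Substituting in (6),
$$\frac\gamma{M_f}\sum_{k\in B}(f(x_k)-f^*)\le-\frac32D^2+\frac{16D^2|B|}K.\tag{7}$$
This is impossible if $B$ is empty. Dropping the negative term and dividing by $\gamma|B|/M_f$ proves the bound. ∎

Next we show that every point at which an objective step is taken is nearly feasible.

**Proposition 2 (Infeasibility).** On $\mathcal E$, every $j\in B$ satisfies
$$\mathrm{Gap}_{2r}(x_j)\le25M_FD\sqrt{\Lambda/m}+2M_Fr.$$

*Proof.* Let the cycle containing $j$ start at $t$. All sums below run over $k=t,\dots,t+m-1$. These steps use $F$ and cause neither an exit nor a rejection. So $x_{k+1}=z_{k+1}$ for each of them, $\sum q_k\le12m$, and the points $x_t,\dots,x_j$ lie within distance $r$ of $x_t$.

For $y\in X$ we have $\|x_t-y\|^2-\|x_{t+m}-y\|^2\le2r\|x_t-y\|$. Summing the projection inequalities and using (3) and (4),
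$$\sum g_k^T(x_k-y)\le\frac{r\|x_t-y\|}\gamma+6\gamma\Lambda m=\Big(8\|x_t-y\|+\frac34r\Big)\sqrt{\Lambda m}.\tag{8}$$
Since $r\le4D$, this is at most $11D\sqrt{\Lambda m}$.

Next, $\sum\|e_k\|^2\le\sum(2+2\Lambda q_k)\le25\Lambda m$, because $\Lambda\ge2$. The projection inequalities for $u^t$ give
$$\sum e_k^T(u_k^t-y)\le\frac{D^2}{2\beta}+\frac\beta2\sum\|e_k\|^2\le5D\sqrt{\Lambda m}.$$
By (E3), $\sum e_k^T(x_k-u_k^t)\le\frac{17}2D\sqrt{\Lambda m}$. Adding the three bounds,
$$\frac1m\sum F(x_k)^T(x_k-y)\le25M_FD\sqrt{\Lambda/m}\qquad\text{for all }y\in X.$$
Finally, $\|x_k-x_j\|\le2r$ for each $k$ in the sum. Taking $v=\frac1m\sum F(x_k)$ in Definition 1 proves the claim. ∎

The average $\bar f$ might be small only because a few points have very low cost. Algorithm 2 handles this case, since such points are easier to recognize the lower their cost is.

**Lemma 3 (Selection).** Conditionally on any run of Algorithm 1 with $B\ne\emptyset$,
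$$\mathbb E\,(f(\hat x)-\bar f)_+\le96M_fD\sqrt{\ell/K}+M_fD/K.$$

*Proof.* The function $\tau\mapsto f(x_0+\tau(x-x_0))$ is convex and Lipschitz. Its derivative equals $\tilde\nabla f(x_0+\tau(x-x_0))^T(x-x_0)$ almost everywhere. Hence $\mathbb EZ(x)=f(x)-f(x_0)$. Also $\mathbb EZ(x)^2\le M_f^2D^2$.

By Chebyshev's inequality, an average at level $j$ errs by more than $\sigma_j$ with probability at most $1/4$. By Hoeffding's inequality, the median of $8\ell$ averages does so with probability at most $e^{-\ell}$. There are at most $K$ candidates. So, except with probability $1/K$, all medians are accurate, and then
$$f(\hat x)-\bar f\le W\triangleq\min\{f(x)-\bar f+2\sigma_j:\ x\text{ is a candidate at level }j,\ 0\le j\le J\}.$$
On the exceptional event, $f(\hat x)-\bar f\le M_fD$.

Let $Y=f(x_k)-\bar f$ with $k$ uniform on $B$. Put $\pi_j=\mathbb P(Y\le-2\sigma_j)$ and $\kappa=\sum_{j=1}^J2^j\pi_j$. We have $\mathbb EY=0$ and $|Y|\le4\sigma_J$. Integrating the lower tail over $[0,4\sigma_0]$ and the intervals $[2\sigma_j,4\sigma_j]$ gives
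$$\mathbb EY_+=\mathbb E(-Y)_+\le4\sigma_0+\sum_{j=1}^J2\sigma_j\pi_j=(4+2\kappa)\sigma_0.$$

If some candidate at a level $j\ge1$ has $f(x)-\bar f\le-2\sigma_j$, then $W\le0$. No such candidate exists with probability at most $e^{-\kappa}$, and this event is independent of the candidate at level $0$. Therefore
$$\mathbb EW_+\le e^{-\kappa}(\mathbb EY_++2\sigma_0)\le(6+2\kappa)e^{-\kappa}\sigma_0\le6\sigma_0.$$
Maximality of $J$ gives $\sigma_0\le16M_fD\sqrt{\ell/K}$. ∎

We can now state the main result.

**Theorem 1 (Rates and complexity without monotonicity).** Let Assumptions 1 and 2 hold and let $K\ge36\Lambda$. Let $\hat x$ be the output of Algorithms 1 and 2, which use at most $2K$ block samples.

**(i)** For every integer $m\in[3,K/4]$,
$$\mathbb E\,(f(\hat x)-f^*)_+\le113\,M_fD\,(\Lambda/K)^{1/2}.$$

**(ii)** For $m=\lceil\sqrt{\Lambda K}\rceil$ and $\rho=18D(\Lambda/K)^{1/4}$,
$$\mathbb E\,\mathrm{Gap}_\rho(\hat x)\le44\,M_FD\,(\Lambda/K)^{1/4}.$$
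Consequently,
$$\begin{aligned}
\mathbb E\,\mathrm{Gap}^*(\hat x)&\le80M_FD\,(\Lambda/K)^{1/4}&&\text{if $F$ is monotone},\\
\mathbb E\,\mathrm{Gap}_0(\hat x)&\le(44M_F+18LD)D\,(\Lambda/K)^{1/4}&&\text{if $F$ is $L$-Lipschitz},\\
\mathbb E\max_{y\in X}\Psi(\hat x,y)&\le(62M_F+18L_\Psi)D\,(\Lambda/K)^{1/4}&&\text{in the setting of Lemma 1(c)}.
\end{aligned}$$

**(iii)** For $\delta,\epsilon\in(0,1/2]$, the bounds $\mathbb E(f(\hat x)-f^*)_+\le\delta M_fD$ and $\mathbb E\,\mathrm{Gap}_{\epsilon D}(\hat x)\le\epsilon M_FD$ are attained with
$$\mathcal O\Big(\big(N+\ln\tfrac1{\epsilon\delta}\big)\big(\epsilon^{-4}+\delta^{-2}\big)\Big)$$
block samples. The implied constant is absolute.

*Proof.* (i) On $\mathcal E$, apply Proposition 1 and Lemma 3. Off $\mathcal E$, the error is at most $M_fD$. The total is at most $(16+96)M_fD\sqrt{\Lambda/K}+2M_fD/K$, and $2/K\le\sqrt{\Lambda/K}$.

(ii) Since $12\le\sqrt{\Lambda K}\le K/6$, we have $3\le m\le\frac{13}{12}\sqrt{\Lambda K}\le K/4$. Hence $2r\le\rho$ and $\sqrt{\Lambda/m}\le(\Lambda/K)^{1/4}$. On $\mathcal E$, the output is $x_j$ for some $j\in B$. Proposition 2 then gives $\mathrm{Gap}_\rho(\hat x)\le43M_FD(\Lambda/K)^{1/4}$. The complement of $\mathcal E$ contributes at most $M_FD/K$. The three consequences follow from Lemma 1.

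(iii) By (i) and (ii), it suffices that $K/\Lambda\ge A\triangleq(44/\epsilon)^4+(113/\delta)^2$. This holds for $K=\lceil CA(N+\ln A)\rceil$ with a large absolute constant $C$. ∎

**Remark 2 (Games without Minty solutions).** The proof does not use the optimality of $x^*$, and (7) has slack. Let $F$ be any continuous map, and fix any $x^*\in X$ with $\mathrm{Gap}^*(x^*)\le M_FD\sqrt{\Lambda/K}$. The steps outside $B$ then add at most $D^2$ to the right-hand sides of (6) and (7). Parts (i) and (ii) therefore hold with $f(x^*)$ in place of $f^*$.

We now show that the complexity cannot be improved. Let $\mathcal G_N$ be the class of $N$-player games, in any dimension, that satisfy Assumptions 1 and 2 with $D=\sqrt5$, $M_F=\sqrt2$, $M_f=1$ and a $\sqrt2$-Lipschitz map $F$. A *method* knows $X$ and $f$ and may be randomized. It adaptively requests $K$ block samples at points of $X$, sees only their values, and returns $\hat x\in X$.

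**Theorem 2 (Lower bound).** Let $N\ge2$ and $0<\delta\le\epsilon\le1/32$. Suppose a method guarantees $\mathbb Ef(\hat x)-f^*\le\delta$ and $\mathbb E\,\mathrm{Gap}_0(\hat x)\le\epsilon$ on $\mathcal G_N$. Then
$$K\ge\frac1{(16\epsilon)^4}\max\Big\{\frac{N-1}8,\ \frac12\ln\frac{7\epsilon}\delta\Big\}.$$
Together with Theorem 1, this shows that the optimal complexity for $\delta=\epsilon^2$ is $\Theta\big((N+\ln\epsilon^{-1})\epsilon^{-4}\big)$.

*Proof.* We hide a direction behind rare informative samples, a device also used in [19].

*The games.* Let $\eta=16\epsilon\le1/2$. Choose a multiple $n'$ of $N-1$ with $(K+1)e^{-n'/32}\le1/2$. Player 1 chooses $s\in[0,1]$. The other players each control $n'/(N-1)$ coordinates of $w\in[-1/\sqrt{n'},1/\sqrt{n'}]^{n'}$. Let $f(s,w)=s$.

For a vertex $\theta$ of this cube, put $\psi(w)=\min\{1,2(1-\theta^Tw)\}\in[0,1]$. Let $\xi$ be Bernoulli with mean $\eta^4$. Player 1 pays $\frac12(\eta\psi(w)-s)_+^2$, and each other player pays $-\eta^{-2}\xi\,\theta^Tw$. Then
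$$F(x,\xi)=\big(-(\eta\psi(w)-s)_+,\ -\eta^{-2}\xi\theta\big),\qquad F(x)=\big(-(\eta\psi(w)-s)_+,\ -\eta^2\theta\big).$$
The second moment is at most $\eta^2+1\le2$, and the Lipschitz constant is at most $\sqrt{1+4\eta^2}\le\sqrt2$. For $x^*=(0,\theta)$,
$$F(x)^T(x-x^*)\ge-\tfrac14\eta^2\psi(w)^2+\eta^2(1-\theta^Tw)\ge0.$$
So the game lies in $\mathcal G_N$ and has $f^*=0$.

The noiseless *null game* $F(x)=(-(\eta-s)_+,0)$ also lies in $\mathcal G_N$, with $x^*=(\eta,0)$. In the null game, and in the other games wherever $\psi(w)=1$, the choice $y=(1,w)$ in the primal gap gives
$$s+2\,\mathrm{Gap}_0(s,w)\ge\eta.\tag{9}$$

*A coupling.* Draw $\theta$ uniformly. Consider an auxiliary run in which $\psi$ is replaced by $1$ in the oracle's replies. Fix the method's internal randomness and $\xi_1,\dots,\xi_K$, and let $\nu=\sum_k\xi_k$. This run learns about $\theta$ only by receiving whole blocks of it, at most $\nu$ in all. Given the past replies, the unrevealed coordinates have independent uniform signs.

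At each query, and at the output, the revealed blocks contribute at most $\nu/(N-1)$ to $\theta^Tw$. By Hoeffding's inequality, the others contribute more than $1/4$ with probability at most $e^{-n'/32}$. Suppose $\nu\le(N-1)/4$. Then, with probability at least $1/2$ over $\theta$, all $K+1$ points have $\theta^Tw\le1/2$ and hence $\psi(w)=1$. On that event the true and auxiliary runs coincide, and (9) holds at the output.

*The first bound.* Suppose $K\eta^4\le(N-1)/8$. Markov's inequality gives $\nu\le(N-1)/4$ with probability at least $1/2$. So (9) holds at the output with probability at least $1/4$. Averaging the guarantees over $\theta$ yields $3\epsilon\ge\delta+2\epsilon\ge\eta/4=4\epsilon$, a contradiction.

*The second bound.* In the null game, (9) shows that the output has $\mathbb E\hat s\ge\eta-2\epsilon=14\epsilon$. When $\nu=0$, the auxiliary run is exactly the run on the null game. The event $\{\nu=0\}$ is independent of the internal randomness, so the coupling gives
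$$\delta\ge\tfrac12(1-\eta^4)^K\cdot14\epsilon\ge7\epsilon\,e^{-2K\eta^4}.$$
Rearranging completes the proof. ∎

Theorem 2 concerns the primal gap under Assumption 1. It makes no claim about the dual gap in monotone games.

## 5 Approximating the price of stability

An infeasible point can cost less than $f^*$, so estimating the PoS requires a two-sided bound. For a rate, we use the weak sharpness condition of [1]. Write $S=\mathrm{SOL}(X,F)$.

**Assumption 3 (Weak sharpness).** The map $F$ is pseudomonotone. There is $\alpha_0>0$ such that $F(y)^T(x-y)\ge\alpha_0\operatorname{dist}(x,S)$ for all $x\in X$ and $y\in S$.

**Lemma 4.** Under Assumptions 1–3, there is $\alpha\in(0,M_F]$ such that
$$F(x)^T(x-\mathcal P_Sx)\ge\alpha\operatorname{dist}(x,S)\qquad\text{for all }x\in X.$$

*Proof.* Let $x\in X\setminus S$ and $y=\mathcal P_Sx$. If $F(x)^T(x-y)\le0$, pseudomonotonicity gives $F(y)^T(x-y)\le0$, contrary to weak sharpness. So the continuous function $F(x)^T(x-y)/\|x-y\|$ is positive on $X\setminus S$. It is also at least $\alpha_0-\omega(\|x-y\|)$, which exceeds $\alpha_0/2$ near $S$. Compactness gives a positive lower bound elsewhere. ∎

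For monotone $F$, one may take $\alpha=\min\{\alpha_0,M_F\}$.

**Corollary 1 (Two-sided bounds).** Let Assumptions 1 and 2 hold.

(i) With $m=\lceil\sqrt{\Lambda K}\rceil$, we have $\mathbb E|f(\hat x)-f^*|\to0$ as $K\to\infty$.

(ii) If Assumption 3 also holds and $(34M_F/\alpha)^2\Lambda\ell\le m\le K/4$, then
$$\mathbb E|f(\hat x)-f^*|\le53\,\frac{M_F}\alpha\,M_fD\sqrt{\frac mK}.$$

*Proof.* (i) Theorem 1(ii), Lemma 1(b) and uniform continuity give $\mathbb E\,\mathrm{Gap}_0(\hat x)\to0$. For $c>0$, the continuous function $\mathrm{Gap}_0$ is bounded away from zero on the compact set $\{x\in X:f(x)\le f^*-c\}$. Hence $\mathbb P(f(\hat x)\le f^*-c)\to0$. Since $f$ is bounded on $X$, Theorem 1(i) finishes the argument.

(ii) For each $t\le K-m$, let $y=\mathcal P_Sx_t$ and $R=\|x_t-y\|$. Set $d_k=(x_k-y)/(R+r)$ if $\|x_k-x_t\|\le r$, and $d_k=0$ otherwise. Apply Lemma 2(b) with $T=m$ and $H=\sqrt\Lambda$. With probability at least $1-2/K$, these bounds and $\mathcal E$ all hold.

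On that event, let $t$ be the start of the cycle containing $\hat x$. By (8) and (5),
$$\frac1m\sum_{k=t}^{t+m-1}F(x_k)^T(x_k-y)\le17M_F(R+r)\sqrt{\Lambda\ell/m}\le\frac\alpha2(R+r).$$
For each $k$ in the sum, $\|\mathcal P_Sx_k-y\|\le r$ and $\operatorname{dist}(x_k,S)\ge R-r$. By Lemma 4, each term on the left is at least $\alpha(R-r)-M_Fr$. Therefore $R\le3r+2M_Fr/\alpha$, and
$$\operatorname{dist}(\hat x,S)\le R+r\le6M_Fr/\alpha.$$
Since $f^*-f(\hat x)\le M_f\operatorname{dist}(\hat x,S)$, we obtain
$$\mathbb E(f^*-f(\hat x))_+\le48\frac{M_F}\alpha M_fD\sqrt{m/K}+2M_fD/K.$$
Add the bound of Theorem 1(i), and use $113\sqrt\Lambda\le4\sqrt m$ and $2/K\le\sqrt{m/K}$. ∎

To estimate the denominator of the PoS, run the method again with $F\equiv0$. By Theorem 1(i), its output $\hat x'$ satisfies
$$0\le\mathbb Ef(\hat x')-f^*_{\rm opt}\le113M_fD\sqrt{\Lambda/K}.$$
As in [1], let $\hat f$ be an average of $f(\cdot,\xi)$ over fresh samples, so that $\mathbb E\hat f(\hat x)=\mathbb Ef(\hat x)$ and likewise for $\hat x'$. Suppose $f^*_{\rm opt}\ne0$ and Assumption 3 holds. The choice $m=\Lambda\ell^2$ needs no knowledge of $\alpha$, and it meets the condition of Corollary 1(ii) for all sufficiently large $K$. For such $K$,
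$$\left|\frac{\mathbb E\hat f(\hat x)}{\mathbb E\hat f(\hat x')}-\mathrm{PoS}\right|=\mathcal O\left(\ln K\,\sqrt{\frac{N+\ln K}K}\right),$$
with a constant depending on $M_F/\alpha$, $M_fD$, $f^*$ and $f^*_{\rm opt}$. The corresponding bound in [1] is $\mathcal O(NK^{-1/4})$ and requires monotonicity. For monotone weakly sharp problems with a known regularization threshold, a $K^{-1/2}$ rate was obtained in [3]. Without Assumption 3, Corollary 1(i) shows that the ratio still converges to the PoS when $m=\lceil\sqrt{\Lambda K}\rceil$.

## References

1. A. Jalilzadeh, F. Yousefian, M. Ebrahimi, *Stochastic approximation for estimating the price of stability in stochastic Nash games*, arXiv:2203.01271.
2. H. D. Kaushik, F. Yousefian, *A method with convergence rates for optimization problems with variational inequality constraints*, SIAM J. Optim. 31 (2021).
3. M. Khalafi, D. Boob, *Regularized operator extrapolation method for stochastic bilevel variational inequality problems*, arXiv:2505.09778.
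4. S. Samadi, F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, arXiv:2307.12511.
5. P. Dvurechensky, A. Ebner, J. C. Schnebel, S. Shtern, M. Staudigl, *Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities*, arXiv:2602.13510.
6. I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.
7. F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.
8. A. N. Iusem, A. Jofré, R. I. Oliveira, P. Thompson, *Extragradient method with variance reduction for stochastic variational inequalities*, SIAM J. Optim. 27 (2017).
9. A. Kannan, U. V. Shanbhag, *Optimal stochastic extragradient schemes for pseudomonotone stochastic variational inequality problems and their variants*, Comput. Optim. Appl. 74 (2019).
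10. P. N. Anh, J. K. Kim, L. D. Muu, *An extragradient algorithm for solving bilevel pseudomonotone variational inequalities*, J. Global Optim. 52 (2012).
11. B. T. Polyak, *A general method for solving extremal problems*, Dokl. Akad. Nauk SSSR 174 (1967).
12. G. Lan, Z. Zhou, *Algorithms for stochastic optimization with function or expectation constraints*, Comput. Optim. Appl. 76 (2020).
13. M. R. Zhang, J. Lucas, G. Hinton, J. Ba, *Lookahead optimizer: k steps forward, 1 step back*, NeurIPS 2019. For nonmonotone problems, see T. Pethick, W. Xie, V. Cevher, *Stable nonconvex-nonconcave training via linear interpolation*, NeurIPS 2023.
14. A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
15. O. Goldreich, *Introduction to Property Testing*, Cambridge University Press, 2017.
16. A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Program. 13 (1977).
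17. B. Bercu, A. Touati, *Exponential inequalities for self-normalized martingales with applications*, Ann. Appl. Probab. 18 (2008).
18. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim. 19 (2009).
19. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program. 199 (2023).
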